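# NP-Completeness of First-Order Dominance Constraints Induced by Fixed Recourse with Two Integer Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study first-order dominance constraints induced by mixed-integer linear recourse when all dimensions are fixed and only the right-hand side is random. The distributions are finite and, like the matrices, belong to the binary input. With one integer recourse variable, feasibility is decidable in polynomial time. With two, it is NP-complete, already for one integer first-stage variable and a single knapsack row. For that model, and under the exponential time hypothesis, we determine up to a logarithmic factor how many integer variables an efficiently computable mixed-integer linear equivalent needs. We also give a two-row model with one continuous first-stage variable where dominance is NP-complete, although the expected cost can be minimized in polynomial time.

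## 1 Introduction

Consider the random mixed-integer linear program

$$\min\{c^\top x+q^\top y:\ Tx+Wy=z,\ x\in X,\ y\in\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}\}.\tag{1}$$

Only $z\in\mathbb R^s$ is random, and it is revealed between the choice of $x$ and the choice of $y$. The set $X\subseteq\mathbb R^m$ is described by linear inequalities and, possibly, integrality conditions. All data are rational. A first-stage decision costs

$$f(x,z):=c^\top x+\Phi(z-Tx),\qquad \Phi(t):=\min\{q^\top y:\ Wy=t,\ y\in\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'}\}.$$

The minimum exists under the standing assumptions

(A1) $W(\mathbb Z_+^{\bar m}\times\mathbb R_+^{m'})=\mathbb R^s$,

(A2) $W^\top u\le q$ for some $u\in\mathbb R^s$.

Gollmer, Neise and Schultz [6] compare this cost with a random benchmark $d$ and study

$$\min\{g^\top x:\ f(x,z)\preceq_1 d,\ x\in X\}.\tag{2}$$

The constraint means that $\mathbb P[f(x,z)\le\eta]\ge\mathbb P[d\le\eta]$ for all $\eta\in\mathbb R$. If $z$ has realizations $z_1,\dots,z_L$ and $d$ has realizations $d_1,\dots,d_K$, it reduces to

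$$\mathbb P[f(x,z)\le d_k]\ge\mathbb P[d\le d_k],\qquad k=1,\dots,K.\tag{3}$$

For bounded $X$, Proposition 3.1 of [6] turns (2) into a mixed-integer linear program with $KL(\bar m+1)$ integer variables besides those in $x$. Algorithm 3.4 of [6] solves it by scenario decomposition and branching on $x$.

We ask how far this reformulation and this algorithm can be improved when $m,s,\bar m,m'$ are all fixed. The setting looks favourable: every scenario is solvable in polynomial time by Lenstra's algorithm [15], all scenarios share one value function, and branching takes place in fixed dimension. Our main example is

$$f(x,z)=\min\{\tau^\top x+y_1+\beta y_2:\ \tau^\top x+y_1+\beta y_2\ge z,\ y\in\mathbb Z_+^2\},\tag{4}$$

with $\tau>0$ and $\beta\ge1$. For $m=1$, one orders $x$ packs of size $\tau$, observes a demand $z$, tops up with packs of sizes $1$ and $\beta$, and pays for the total quantity. This is (1) with $W=(1,\beta,-1)$, $q=(1,\beta,0)^\top$ and $T=c^\top=\tau^\top$. Both (A1) and (A2) hold.

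We prove that feasibility of (2) is NP-complete for (4) with one integer variable $x$. The example is minimal in three respects. It becomes polynomial if $K$ is fixed, and also if $x$ is continuous. Moreover, every model of fixed dimensions with $\bar m\le1$ is polynomial.

For this example, the $3KL+1$ integer variables of [6] can be reduced to $2K+1$. Under the exponential time hypothesis, no polynomial-time reformulation achieves $o(K/\log K)$. The hardness is in the ordinary, not the strong, sense, and this is unavoidable (Remark 3.5).

The closest earlier hardness results let the matrices depend on the scenario. Simultaneous Diophantine approximation [14] and its directed version [4] are two-stage problems with one first-stage variable and a random technology coefficient. Cslovjecsek et al. [3] prove strong NP-hardness with one first-stage variable and scenario-dependent blocks of size 16. The lower bounds in [9, 11] use such blocks with growing dimensions. Chen, Chen and Zhang [2] obtain hardness for identical blocks with a large entry, but by means of equations that link the blocks. On the positive side, the pure integer version of the second-order model [5] is polynomial if $T$, $W$ and $K$ are fixed [8]. To our knowledge, the case of fixed dimensions, with $T$ and $W$ common to all scenarios but part of the input, has not been settled for (2) or for the expectation model.

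We use two ideas from elsewhere. The encoding of truth assignments by residues modulo primes goes back to Stockmeyer and Meyer [17]. Nguyen and Pak [16] store many arithmetic progressions in one continued fraction, to prove hardness of Presburger sentences of fixed size. Their universal quantifier ranges over exponentially many points, whereas our scenarios are listed explicitly. The new step here is that two unbounded knapsack items let the right-hand side select an arbitrary linear form in bounded integer variables.

Section 2 carries out this construction. Section 3 contains the lower bounds for (2) and the corresponding algorithms. Section 4 treats expectations, approximate dominance, and a continuous first stage.

## 2 Structure of the Constraint Sets

We write $\{t\}$ for the fractional part of $t$ and $\|t\|$ for its distance to $\mathbb Z$. Residues modulo $N$ are taken in $\{0,\dots,N-1\}$. In model (4), $\Phi(t)$ is the least element of $\mathbb Z_++\beta\mathbb Z_+$ that is not below $t$.

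Fix integers $n\ge1$ and $A\ge20$. Put $P_0=Q_0=1$, $P_1=A+1$, $Q_1=A$, and

$$P_{j+1}=AP_j+P_{j-1},\qquad Q_{j+1}=AQ_j+Q_{j-1},\qquad \beta:=P_n/Q_n.$$

These numbers have $O(n\log A)$ digits. The fractions $P_j/Q_j$ are the convergents of $\beta=[1;A,\dots,A]$. By standard properties of convergents [13], for $1\le j\le n$,

$$\gcd(P_j,Q_j)=1,\qquad Q_j<P_j\le2Q_j,\qquad |Q_j\beta-P_j|\le\frac1{AQ_j}.\tag{5}$$

Since $Q_{j+1}\ge AQ_j$, we also have

$$\sum_{i>j}\frac1{Q_i}\le\frac2{AQ_j},\qquad j\ge0.\tag{6}$$

The first lemma says that, on the $j$-th of $n$ separate windows, $\Phi$ essentially rounds up to a multiple of $1/Q_j$.

**Lemma 2.1** *Let $\varepsilon:=5/A$, $1\le j\le n$, and $3Q_j\le t\le4Q_j$.*

*(a) We have $0\le Q_j(\Phi(t)-t)\le2$ and $\|Q_j\Phi(t)\|\le\varepsilon$.*

*(b) If $\|Q_jt\|>\varepsilon$, then $|Q_j(\Phi(t)-t)-\{-Q_jt\}|\le\varepsilon$.*

**Proof:** By (5), every $y\in\mathbb Z_+^2$ with $y_2\le5Q_j$ satisfies

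$$|Q_j(y_1+\beta y_2)-(Q_jy_1+P_jy_2)|\le\varepsilon.\tag{7}$$

Let $r:=\lceil Q_jt+\varepsilon\rceil$. Choose $y_2\in\{0,\dots,Q_j-1\}$ with $P_jy_2\equiv r\pmod{Q_j}$, and put $y_1:=(r-P_jy_2)/Q_j$. Then $y_1\ge0$, because $P_jy_2\le2Q_j^2\le r$. By (7), $y_1+\beta y_2\ge t$, and therefore

$$Q_j\Phi(t)\le r+\varepsilon\le Q_jt+2.\tag{8}$$

In particular $\Phi(t)\le5Q_j$, so (7) also applies to an optimal $y$. Hence $Q_j\Phi(t)$ is within $\varepsilon$ of an integer $r'$. This proves (a).

If $\|Q_jt\|>\varepsilon$, then $r=\lceil Q_jt\rceil$, and $r'\ge Q_jt-\varepsilon$ forces $r'\ge r$. Together with (8), this gives $|Q_j\Phi(t)-r|\le\varepsilon$. Since $r-Q_jt=\{-Q_jt\}$, part (b) follows. □

The next lemma is the classical nested-interval argument for lacunary sequences.

**Lemma 2.2** *Given rationals $\alpha_1,\dots,\alpha_n$, one can compute in polynomial time a rational $\tau\in[1,2]$ with $\{Q_j\tau-\alpha_j\}\le2/A$ for all $j$.*

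**Proof:** Let $t_0:=1$, and let $t_j$ be the least number not below $t_{j-1}$ with $Q_jt_j-\alpha_j\in\mathbb Z$. Then $t_j-t_{j-1}<1/Q_j$. For $\tau:=t_n$, inequality (6) gives $0\le Q_j(\tau-t_j)\le2/A$ for $j=0,\dots,n$. □

We now combine the two lemmas. The surplus $f(x,z_j)-z_j$ then evaluates a prescribed linear form modulo $N$, a different one in each scenario.

**Proposition 2.3** *Let an integer $N\ge2$ and $k_j\in\mathbb Z^m$, $r_j\in\mathbb Z$, $j=1,\dots,n$, be given. Put*

$$\rho_j(x):=(k_j^\top x+r_j)\bmod N,\qquad A:=28mnN^2.$$

*One can compute in polynomial time a rational $\tau\in[1,2]^m$ and rationals $z_j\in(4Q_j-1,4Q_j)$ such that model (4) satisfies*

$$\Big|NQ_j\big(f(x,z_j)-z_j\big)-\rho_j(x)-\tfrac12\Big|\le\frac1{4n}\tag{9}$$

*for all $j$ and all $x\in\{0,\dots,N-1\}^m$.*

**Proof:** We may assume $0\le r_j<N$. Obtain the $i$-th component of $\tau$ from Lemma 2.2 with $\alpha_j=k_{ji}/N$, and put

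$$z_j:=4Q_j-\frac{r_j+1/2}{NQ_j}.$$

Fix $j$ and $x$, and let $t:=z_j-\tau^\top x$. Then $f(x,z_j)-z_j=\Phi(t)-t$. Since $Q_j\ge A\ge2mN+1$, we have $3Q_j\le t\le4Q_j$. As $x$ is integral,

$$-Q_jt\equiv\frac{\rho_j(x)+1/2}{N}+e\pmod 1\qquad\text{with }0\le e\le\frac{2mN}A.$$

The choice of $A$ gives $e+\varepsilon\le7mN/A=1/(4nN)$. So the right-hand side of the congruence lies strictly between $\varepsilon$ and $1-\varepsilon$. It therefore equals $\{-Q_jt\}$, and Lemma 2.1(b) applies. The left-hand side of (9) is thus at most $N(e+\varepsilon)\le1/(4n)$. □

**Corollary 2.4** *In Proposition 2.3, let $X=\{0,\dots,N-1\}^m$, let $u_j\in\{0,\dots,N-1\}$, and put $d_j:=z_j+(u_j+1)/(NQ_j)$. Then, for $x\in X$,*

$$f(x,z_j)\le d_j\iff\rho_j(x)\le u_j.\tag{10}$$

*If $z$ and $d$ are uniformly distributed on the $z_j$ and the $d_j$, respectively, the constraint set of (2) is*

$$\{x\in X:\ (k_j^\top x+r_j)\bmod N\le u_j,\ j=1,\dots,n\}.\tag{11}$$

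**Proof:** Equivalence (10) follows from (9). Both $f(x,z_j)$ and $d_j$ lie in $(z_j,z_j+1/Q_j]$. These intervals are disjoint and increase with $j$. Hence the $j$-th inequality in (3) holds if and only if $f(x,z_j)\le d_j$. □

The next consequence explains why common matrices do not help. For bounded integer variables, two additional variables move all randomness into the right-hand side.

**Corollary 2.5** *Let an integer $U\ge1$ and integer systems $B_jv=b_j$, $j=1,\dots,n$, in $m$ unknowns be given. One can compute $\tau,\beta,z_j,d_j$ in polynomial time such that, for all $j$ and all $v\in\{0,\dots,U\}^m$,*

$$B_jv=b_j\iff z_j\le\tau^\top v+y_1+\beta y_2\le d_j\ \text{ for some }y\in\mathbb Z_+^2.$$

**Proof:** We aggregate equations as in [1]. Assume that each system has $R$ rows. Choose an integer $H>U$ exceeding all $|(B_jv-b_j)_i|$ on the box, and let $N:=H^R$. The integer $\sum_iH^{i-1}(B_jv-b_j)_i$ has absolute value below $N$. It vanishes only if all its terms do, as one sees from the first nonzero term. So it is divisible by $N$ exactly when $B_jv=b_j$. Apply (10) with $u_j=0$. □

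Here $v$ may comprise both first- and second-stage variables.

**Remark 2.6** *(About second-order dominance.)* The set (11) is also the constraint set for the weaker requirement of [5], namely $\mathbb E(f(x,z)-\eta)^+\le\mathbb E(d-\eta)^+$ for all $\eta$. Suppose that $\rho_j(x)>u_j$, and take $\eta=d_j$. By (9) and (6), $n$ times the difference of the two sides is

$$\sum_{i\ge j}\big(f(x,z_i)-d_i\big)\ge\frac1{4NQ_j}-\frac2{AQ_j}>0.$$

So the hardness results of Section 3 hold for second-order dominance as well.

## 3 Algorithmic Treatment

We consider the question whether (2) has a feasible point. A bound on $g^\top x$ can be included in $X$. The problem belongs to NP: after guessing pairs $(l,k)$ for which $f(x,z_l)\le d_k$ is to hold, and checking that they suffice for (3), one is left with a mixed-integer linear system.

We use two known facts. First, a mixed-integer linear program with $p$ integer variables can be solved in time $p^{O(p)}$ times a polynomial in its size [12, 15]. Second, the exponential time hypothesis (ETH) implies that 3-SAT with $n_v$ variables and $n_c$ clauses cannot be decided in time $2^{o(n_v+n_c)}$ [10]. We may assume that each clause contains three distinct variables.

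**Theorem 3.1** *Consider (2) for model (4) with $m=1$ and $X=\{0,\dots,N-1\}$, where $N,\tau,\beta$ and both distributions are given in binary. Feasibility is NP-complete, even if $K=L$ and both distributions are uniform. Under ETH, it cannot be decided in time $2^{o(K)}$ times a polynomial in the input size.*

**Proof:** Given a 3-SAT formula, let $p_1,\dots,p_{n_v}$ be the first $n_v$ primes and $N$ their product. For each variable we impose $x\bmod p_i\le1$, that is,

$$\Big(\frac N{p_i}\,x\Big)\bmod N\le\frac N{p_i}.$$

By the Chinese remainder theorem, the points of $X$ that satisfy these conditions correspond bijectively to the truth assignments $(x\bmod p_i)_i$.

For a clause, let $M$ be the product of its three primes. Let $e$ be the residue modulo $M$ that encodes the one assignment of its variables which falsifies it. We impose $x\not\equiv e\pmod M$, that is,

$$\Big(\frac NM\,(x-e-1)\Big)\bmod N\le\frac NM\,(M-2).$$

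The resulting set has the form (11) with $n=n_v+n_c$. It is nonempty exactly when the formula is satisfiable. Since $\log N=O(n_v\log n_v)$, Corollary 2.4 produces in polynomial time an instance of (2) with this constraint set and with $K=L=n_v+n_c$. Both assertions follow. □

The dependence on $K$ is sharp up to a logarithmic factor in the exponent, by the usual quantile reformulation of monotone chance constraints.

**Proposition 3.2** *In model (4), with any $X$, let $\zeta_k$ be the least realization of $z$ with $\mathbb P[z\le\zeta_k]\ge\mathbb P[d\le d_k]$. Then (3) is equivalent to*

$$f(x,\zeta_k)\le d_k,\qquad k=1,\dots,K.\tag{12}$$

*In particular, the problem of Theorem 3.1 has an integer linear equivalent with $2K+1$ variables. It can be solved in time $K^{O(K)}$ times a polynomial.*

**Proof:** The function $f(x,\cdot)$ is nondecreasing. If $f(x,\zeta_k)\le d_k$, the event $[f(x,z)\le d_k]$ contains $[z\le\zeta_k]$. Otherwise it is contained in $[z<\zeta_k]$, which has probability less than $\mathbb P[d\le d_k]$. Finally, each inequality in (12) says that $\zeta_k\le\tau^\top x+y_{k1}+\beta y_{k2}\le d_k$ for some $y_k\in\mathbb Z^2_+$. □

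We can now answer the question about Proposition 3.1 of [6].

**Corollary 3.3** *Suppose that a polynomial-time procedure maps each instance of Theorem 3.1 to a mixed-integer linear system that is feasible exactly when the instance is. Unless P = NP, the number of integer variables in these systems is unbounded. Under ETH, it is not $o(K/\log K)$.*

**Proof:** Solving the systems would take polynomial time in the first case, and time $2^{o(K)}$ times a polynomial in the second. □

Next we show that two integer recourse variables are needed, whatever the other fixed dimensions are.

**Proposition 3.4** *Fix $m$, $s$ and $m'$, and let $\bar m\le1$. Under (A1) and (A2), feasibility of (2) is decidable in polynomial time for arbitrary rational data and finite distributions.*

**Proof:** After adding a dummy variable if necessary, there is exactly one integer recourse variable $y$. Consider the linear system that expresses $f(x,z_l)\le d_k$. Eliminate the continuous recourse variables by the Fourier–Motzkin method, treating $z_l$ and $d_k$ as parameters. This leaves a bounded number of inequalities

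$$y\ge a_i^\top x+b_{ilk}\ \ (i\in I),\qquad y\le a_i^\top x+b_{ilk}\ \ (i\in I'),\qquad 0\le a_i^\top x+b_{ilk}\ \ (i\in I''),$$

in which the $a_i$ do not depend on $l$ or $k$. An integer solution $y$ exists if and only if the third group holds and

$$\lceil a_i^\top x+b_{ilk}\rceil\le a_{i'}^\top x+b_{i'lk}\qquad\text{for all }i\in I,\ i'\in I'.$$

Introduce integer variables $w_i$, $i\in I$, subject to

$$w_i-1<a_i^\top x\le w_i.\tag{13}$$

Then $\lceil a_i^\top x+b_{ilk}\rceil$ equals $w_i+\lceil b_{ilk}\rceil-1$ if this number is at least $a_i^\top x+b_{ilk}$, and it equals $w_i+\lceil b_{ilk}\rceil$ otherwise. Hence the signs of $O(KL)$ affine functions of $(x,w)$ determine all events $f(x,z_l)\le d_k$, and with them the validity of (3).

The dimension of $(x,w)$ is bounded. So polynomially many sign vectors occur, and they can be listed by linear programming, adding one function at a time. For each sign vector that satisfies (3), we test whether it is attained by some $x\in X$ and integral $w$ obeying (13). Strict inequalities are handled by maximizing a common slack in $[0,1]$. Each test is a mixed-integer linear program in bounded dimension. □

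**Remark 3.5** *(About large numbers.)* If $\beta=b/a$ with integers $a,b$, one may restrict $y_2$ in (4) to $\{0,\dots,a-1\}$. Each event $f(x,z_l)\le d_k$ is then a union of $a$ events with one integer variable and the same vectors $a_i$. For fixed $m$, the preceding proof gives an algorithm that is polynomial in $a$ and the input size. Thus Theorem 3.1 cannot be improved to strong NP-hardness unless P = NP.

**Remark 3.6** *(About the role of the benchmark.)* The data distribution need not be irregular. In Corollary 2.4, let $z$ be uniform on the interval $[0,z_n]$, and let $\mathbb P[d\le d_j]=z_j/z_n$. Since $f(x,\cdot)$ is nondecreasing and left-continuous, (3) again reduces to $f(x,z_j)\le d_j$ for all $j$. So feasibility is NP-hard for demand that is uniform on an interval.

## 4 Related Models

We now compare (2) with other criteria. Besides (4), we use the model

$$\tilde f\big(x,(z,z')\big):=f(x,z)+z',\tag{14}$$

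where $z'$ is an exogenous random cost or revenue. It arises from (4) by adding a row $u_1-u_2=z'$, with continuous variables $u_1,u_2\ge0$ of costs $1$ and $-1$. It has two rows and two integer recourse variables, and it satisfies (A1) and (A2).

### 4.1 Integer First Stage

In this subsection $m=1$ and $X=\{0,\dots,N-1\}$. The construction also settles the expectation model, provided the probabilities may be unequal.

**Proposition 4.1** *Minimizing $\mathbb Ef(x,z)$ over $X$ in model (4) is NP-hard for finite distributions given in binary.*

**Proof:** Take $N$ and the clause moduli $M$ from the proof of Theorem 3.1. Each clause has seven residues $e$ modulo $M$ that encode satisfying assignments of its variables. For each of them, apply Proposition 2.3 to the two forms $\pm(N/M)(x-e)$, so that $n=14n_c$. The residues of these two forms modulo $N$ add up to $0$ if $x\equiv e\pmod M$, and to $N$ otherwise. Hence

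$$\sum_j\rho_j(x)=N\big(7n_c-\gamma(x)\big),$$

where $\gamma(x)$ counts the clauses for which $x$ has one of the seven residues. The formula is satisfiable if and only if $\gamma(x)=n_c$ for some $x\in X$.

Give $z_j$ the probability $Q_j/Q$, where $Q:=\sum_{j=1}^nQ_j$. Summing (9) yields

$$\Big|NQ\cdot\mathbb E\big[f(x,z)-z\big]-N\big(7n_c-\gamma(x)\big)-\tfrac n2\Big|\le\tfrac14.$$

Every minimizer of the expectation therefore maximizes $\gamma$. □

One may hope for tractability if (3) is allowed to fail by a fixed amount $\epsilon>0$. For model (4) this works. Rounding the right-hand sides of (3) down to multiples of $\epsilon$ leaves at most $1/\epsilon$ nonredundant inequalities in (12). With the second row, the following gap appears. It concerns a tolerance in the probabilities, not in the costs.

**Proposition 4.2** *Fix a rational $\epsilon\in(0,1/2)$, and let $\mathbb P[d=0]=1-\epsilon$ and $\mathbb P[d=1]=\epsilon$. For model (14), it is NP-hard to distinguish feasible instances of (2) from instances with $\mathbb P[\tilde f\le0]\le\epsilon$ for every $x\in X$.*

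**Proof:** We use Håstad's theorem [7] on weighted systems of equations $\xi_a+\xi_b+\xi_c=e$ over $\mathbb Z_p$, with total weight one. For every prime $p$ and $\delta>0$, it is NP-hard to distinguish systems in which weight $1-\delta$ can be satisfied from systems in which at most weight $1/p+\delta$ can. Choose $p>3$ and $\delta$ with $3(1/p+\delta)\le\epsilon$.

For a system in $n_v$ unknowns, put $B:=3p$, $N:=B^{n_v}$ and $\theta_i(x):=\{x/B^i\}$. Say that $x$ *passes* an equation if

$$\{\theta_a(x)+\theta_b(x)+\theta_c(x)-e/p\}<1/p.$$

For the $j$-th equation, this is the condition $\rho_j(x)\le u_j$ with

$$k_j=N(B^{-a}+B^{-b}+B^{-c}),\qquad r_j=-eN/p,\qquad u_j=N/p-1.$$

Take $z_j$ and $d_j$ from Corollary 2.4. Give the scenario $(z_j,-d_j)$ the weight of the equation as its probability. Then $\tilde f\le1$ always. By (10), $\mathbb P[\tilde f\le0]$ is the weight of the equations that $x$ passes.

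Given an assignment $\xi\in\{0,\dots,p-1\}^{n_v}$, let $x:=\sum_i3\xi_iB^{i-1}\in X$. Then $0\le\theta_i(x)-\xi_i/p<1/(3p)$, so $x$ passes all equations satisfied by $\xi$. In the first case of Håstad's theorem, (2) is therefore feasible.

Conversely, given $x\in X$, put $\xi_i:=\lfloor p\theta_i(x)\rfloor$. For each passed equation, $\xi_a+\xi_b+\xi_c+\kappa\equiv e\pmod p$ holds with some $\kappa\in\{0,1,2\}$. So one of the three assignments $(\xi_i+3^{-1}\kappa)_i$ satisfies at least a third of the passed weight. In the second case, that weight is at most $3(1/p+\delta)\le\epsilon$. □

### 4.2 Continuous First Stage

Now let $m=1$ and let $X$ be a compact interval. Here the dominance constraint itself is the source of hardness.

**Proposition 4.3** *For model (14) with $\tau=1$ and $X=[1,2]$, feasibility of (2) is NP-complete, even if the data scenarios are equiprobable.*

**Proof:** Given a 3-SAT formula, use Section 2 with $n=n_v$ and $A=100$. To the two literals of variable $j$, assign the numbers $\lambda=0$ and $\lambda=1/2$, and the demands $z=4Q_j-\lambda/Q_j$. For $x\in X$, the number $t=z-x$ lies in $[3Q_j,4Q_j]$, and $-Q_jt\equiv Q_jx+\lambda\pmod1$. Call the literal *cheap* at $x$ if $Q_j(f(x,z)-z)\le1/4$.

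By Lemma 2.1(a), a cheap literal has $Q_jx+\lambda\in[-1/20,\,3/10]+\mathbb Z$. Hence a literal and its negation are never both cheap. Conversely, let a truth assignment be given. Lemma 2.2 provides $x\in[1,2]$ with $\{Q_jx+\lambda\}\in[1/8,\,1/8+1/50]$ for every true literal. By Lemma 2.1(b), all these literals are cheap. So the formula is satisfiable if and only if, at some $x$, every clause has a cheap literal.

For each literal in the $k$-th clause, introduce a scenario of probability $1/(3n_c)$, with the demand $z$ of that literal and with $z':=3k-z-1/(4Q_j)$. By Lemma 2.1(a), its cost lies in $(3k-1,3k+1)$. The cost is at most $3k$ exactly when the literal is cheap.

Let $d$ take each value $3k$ with probability $1/(3n_c)$, and each value $3k+1$ with probability $2/(3n_c)$. Condition (3) always holds at $3k+1$. At $3k$, it says that the $k$-th clause has a cheap literal. □

In contrast, objectives that are sums over the scenarios are tractable in the following two cases, although they may have exponentially many jumps on $X$.

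**Proposition 4.4** *In model (4), let $X=[x_0,x_1]$, and let rationals $z_l$, $\delta_l$ and $\pi_l\ge0$, $l=1,\dots,L$, be given. The minima over $X$ of*

$$\sum_l\pi_lf(x,z_l)\qquad\text{and}\qquad\sum_l\pi_l\,\mathbf 1[f(x,z_l)>\delta_l]$$

*can be computed in polynomial time.*

**Proof:** *Step 1: reduction to integers.* Write $\beta=b/a$ in lowest terms. After rescaling, $\tau=1$ and $\Phi(t)$ is the least element of $S:=a\mathbb Z_++b\mathbb Z_+$ not below $t$. Since $S+a\subseteq S$, we have $f(x+a,z)\ge f(x,z)$. So we may assume $x_1\le x_0+a$.

Each $f(\cdot,z_l)$ is right-continuous and increases between consecutive points of $z_l+\mathbb Z$. Both minima are thus attained at $x_0$ or in one of the sets $z_l+\mathbb Z$. It suffices to minimize over a progression $x=x'-i$, $i=0,\dots,I$, with $I\le a$.

Put $t_l:=\lceil z_l-x'\rceil$ and $\sigma(t):=\Phi(t)-t$. Then $f(x'-i,z_l)=x'+t_l+\sigma(t_l+i)$. Up to constants, the objectives are weighted sums of terms $\sigma(t_l+i)$ or $\mathbf 1[\sigma(t_l+i)>w_l]$, with integers $w_l\ge0$.

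*Step 2: the increments.* For $t\in S$, let $\gamma^+(t)$ and $\gamma^-(t)$ be the distances to the next larger and the next smaller element of $S$, with $\gamma^-(0)=\infty$. For other integers $t$, let $\gamma^\pm(t)=0$. Then

$$\sigma(t+1)-\sigma(t)=\gamma^+(t)-1,$$

$$\mathbf 1[\sigma(t+1)>w]-\mathbf 1[\sigma(t)>w]=\mathbf 1[\gamma^+(t)>w+1]-\mathbf 1[\gamma^-(t+w+1)>w+1].$$

Let $e$ be the inverse of $b$ modulo $a$. An integer $t$ in the block $[kb,(k+1)b)$, $k\ge0$, belongs to $S$ if and only if $et\bmod a$ lies in $J:=\{0,\dots,\min(k,a-1)\}$. Except at the first and the last element of $S$ in the block, $\gamma^\pm(t)$ is therefore a function of $et\bmod a$. This function is zero outside $J$. On $J$, it is the first return time to $J$ under the rotation $v\mapsto v\pm e\bmod a$.

The return time is a step function with a bounded number of pieces, as in the three gap theorem. Indeed, suppose that two neighbours in $J$ have different return times. At the earlier time, one of them is in $J$ and the other is not, so the former has landed on an endpoint of $J$. The first return map is injective, so at most two points land on endpoints. These points, the return times, and the last element of $S$ in a block are found by integer programs in two variables.

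Each of the arguments $t_l+i$ and $t_l+w_l+1+i$ meets at most two blocks, and $\gamma^\pm$ vanishes on negative integers. Hence the range of $i$ splits into $O(L)$ stretches, with the exceptional points as singletons. On each stretch, the increment of the objective is $h(ei\bmod a)$ for an explicit step function $h$ with $O(L)$ pieces.

*Step 3: summation by Euclid's algorithm.* Represent a sequence of increments by the pair $(u,\mu)$ of its sum and its least partial sum. Concatenation corresponds to the associative product

$$(u,\mu)(u',\mu')=(u+u',\ \min\{\mu,\,u+\mu'\}).$$

It remains to compute a product $h(v)h(v+e)h(v+2e)\cdots$ of given length. Here the arguments are taken modulo $a$, and $h$ is a pair-valued step function with $R$ pieces. We use the classical induction on rotations.

After reflecting $v\mapsto a-1-v$ if necessary, we have $e\le a/2$. If $e=0$, the product is a power. Otherwise, cut the orbit into laps at the places where it wraps around. The product along one lap consists of at most $R$ powers and is found by repeated squaring. This handles the incomplete first and last laps.

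A complete lap starts at some $v\in\{0,\dots,e-1\}$, and the next one starts at $(v-a)\bmod e$. The number of points of the lap in a given piece of $h$ changes with $v$ only at the residues modulo $e$ of the ends of that piece. So the lap product is a step function of $v$ with at most $R+1$ pieces. The complete laps thus form a problem of the same type with modulus $e\le a/2$.

The recursion has depth at most $\log_2a$. Every pair that occurs represents at most $a^2$ of the original increments, so all numbers have polynomial size. □

By (12), the second objective in Proposition 4.4 decides feasibility of (2) for model (4) with continuous $x$. So the integrality of $x$ is essential in Theorem 3.1.

For model (14) with continuous $x$, Proposition 4.4 shows that the expected cost and every excess probability $\mathbb P[\tilde f>\eta]$ can be minimized in polynomial time. By Proposition 4.3, the dominance constraint on the same costs is NP-complete.

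## References

[1] Bradley, G.H.: Transformation of integer programs to knapsack problems, Discrete Mathematics 1 (1971), 29–45.

[2] Chen, H.; Chen, L.; Zhang, G.: Block-structured integer programming: Can we parameterize without the largest coefficient?, Discrete Optimization 46 (2022).

[3] Cslovjecsek, J.; Koutecký, M.; Lassota, A.; Pilipczuk, M.; Polak, A.: Parameterized algorithms for block-structured integer programs with large entries, arXiv:2311.01890.

[4] Eisenbrand, F.; Rothvoß, T.: New hardness results for Diophantine approximation, Proceedings of APPROX 2009, 98–110.

[5] Gollmer, R.; Gotzes, U.; Schultz, R.: A note on second-order stochastic dominance constraints induced by mixed-integer linear recourse, Mathematical Programming 126 (2011), 179–190.

[6] Gollmer, R.; Neise, F.; Schultz, R.: Stochastic programs with first-order dominance constraints induced by mixed-integer linear recourse, SIAM Journal on Optimization 19 (2008), 552–571.

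[7] Håstad, J.: Some optimal inapproximability results, Journal of the ACM 48 (2001), 798–859.

[8] Hemmecke, R.; Köppe, M.; Weismantel, R.: A polynomial-time algorithm for optimizing over N-fold 4-block decomposable integer programs, arXiv:0911.4055.

[9] Hunkenschröder, C.; Klein, K.-M.; Koutecký, M.; Lassota, A.; Levin, A.: Tight lower bounds for block-structured integer programs, arXiv:2402.17290.

[10] Impagliazzo, R.; Paturi, R.; Zane, F.: Which problems have strongly exponential complexity?, Journal of Computer and System Sciences 63 (2001), 512–530.

[11] Jansen, K.; Klein, K.-M.; Lassota, A.: The double exponential runtime is tight for 2-stage stochastic ILPs, arXiv:2008.12928.

[12] Kannan, R.: Minkowski's convex body theorem and integer programming, Mathematics of Operations Research 12 (1987), 415–440.

[13] Khinchin, A.Ya.: Continued Fractions, University of Chicago Press, Chicago, 1964.

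[14] Lagarias, J.C.: The computational complexity of simultaneous Diophantine approximation problems, SIAM Journal on Computing 14 (1985), 196–209.

[15] Lenstra, H.W., Jr.: Integer programming with a fixed number of variables, Mathematics of Operations Research 8 (1983), 538–548.

[16] Nguyen, D.; Pak, I.: Short Presburger arithmetic is hard, Proceedings of FOCS 2017, 37–48.

[17] Stockmeyer, L.J.; Meyer, A.R.: Word problems requiring exponential time, Proceedings of STOC 1973, 1–9.
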